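\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\sr}{\mathrm{sr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\xhat}{\hat{\mathbf{x}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
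\newtheorem{corollary}[theorem]{Corollary}

\title{Without Matrix Deviation: A Short Proof for Compressed Sensing with Dependent Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the estimation of a signal $\bx \in \R^n$, close to a cone $T$, from $\by = \bB\bA\bx + \bw$. Here $\bB$ is any fixed matrix and $\bA$ has independent isotropic rows with sub-gaussian parameter $K$. Naderi and Plan showed that approximate least squares over $T$ succeeds once the \textit{stable rank} of $\bB$ exceeds a multiple of $K^2 \log K$ times the squared \textit{Gaussian mean width} of $(T-T) \cap \Sph^{n-1}$. Their argument invokes the matrix deviation inequality of Jeong, Li, Plan, and Y{\i}lmaz, as well as Talagrand's comparison theorem. We give a short proof of the full theorem that invokes neither, and whose main tools are the inequalities of Jensen and Cauchy--Schwarz. For a fixed vector $\bv$, we control the moment generating function of $\|\bB\bA\bv\|_2^2$ by bounding it in terms of itself. We then pass from fixed vectors to the whole set by observing the worst direction in Gaussian noise, adapting recent proofs of the sub-gaussian comparison theorem. This one passage serves for both the restricted isometry and the noise term.
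\end{abstract}

\section{Introduction}

Compressed sensing asks when a vector $\bx \in \R^n$ can be estimated from a few noisy measurements $\by = \bM\bx + \bw \in \R^l$, given that $\bx$ is near a known \textit{structure set} $T$. A natural estimate is a solution, possibly inexact, of the generalized Lasso
\begin{equation}\tag{P}\label{program}
\min_{\bx' \in T} \|\by - \bM\bx'\|_2^2 .
\end{equation}
When $\bM$ is Gaussian \cite{gordon}, or has independent sub-gaussian rows \cite{km,mpt,lmpv}, a sufficient number of measurements is given by a squared Gaussian mean width. Naderi and Plan \cite{np} treated the larger family $\bM = \bB\bA$, in which a fixed matrix $\bB$ mixes the independent rows of $\bA$. They found that the stable rank of $\bB$ takes over the role of the number of rows, and their error bound covers noise, inexact optimization, and model mismatch.

The argument in \cite{np} is a brief deduction from two substantial results: Talagrand's comparison theorem \cite{talagrand,vershynin} and the deviation inequality for $\bB\bA$ of Jeong, Li, Plan, and Y{\i}lmaz \cite[Theorem 1.1]{jlpy}. The latter is built from (i) a refined Bernstein inequality, (ii) a refined Hanson--Wright inequality, proved by comparison with a chaos in Bernoulli--Gaussian variables, (iii) a proof that the process $\|\bB\bA\bv\|_2 - \|\bB\|_F\|\bv\|_2$ has sub-gaussian increments, and (iv) the majorizing measure theorem. The refinements matter, because the classical Hanson--Wright inequality \cite{rv} yields $K^4$ where the theorem has $K^2\log K$. Item (iv) and the comparison theorem have lately received much simpler proofs, by Liu \cite{liu}, Zadik \cite{zadik}, and Khribch and Ch\'erief-Abdellatif \cite{kc}. Substituting these into \cite{jlpy,np} gives the simplest earlier proof that we know of, and it still needs all of (i)--(iii).

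In our proof, (i) and (ii) become one short estimate (Lemma \ref{fixed}). After decoupling, the off-diagonal part of $\|\bB\bA\bv\|_2^2$ is controlled by $\|\bB\bA\bv\|_2^2$ itself, so no comparison chaos is needed. Item (iii) disappears: recovery requires an isometry only up to a constant factor, and for that the triangle inequality can replace the increment bound. Item (iv) and the separate appeal to the comparison theorem are replaced by Proposition \ref{uniform}, whose proof takes about a page. The appendix contains the entire argument and relies on none of the results just mentioned.

Several of the ideas are borrowed. The closest work to Proposition \ref{uniform} is \cite{kc}. There, a maximizer of a sub-gaussian process is revealed through Gaussian noise at increasing signal levels, the information gained is bounded by the estimation error, and the levels are summed by a weighted Cauchy--Schwarz inequality. We use this scheme for a norm that concentrates around a nonzero value, with maximum likelihood estimates and an explicit likelihood ratio in place of posterior means and mutual information. Our inequality \eqref{area} is a dyadic form of the area identity of Zadik \cite[Proposition 2.3]{zadik}; Pathak and Zhivotovskiy \cite{pz} have a version for convex sets. The change of measure is that of Donsker and Varadhan \cite{dv}, which was combined with chaining in \cite{aav}. Obtaining an isometry on a set by chaining estimates for fixed vectors goes back at least to \cite{km}. In Lemma \ref{fixed}, the decoupling is the standard one \cite{rv}, and a self-bounding step after decoupling occurs, for moments of suprema, in \cite{kmr}. The deterministic end of the proof is the usual least squares argument, as in \cite{np}.

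\section{Main Results}

\subsection{Problem Setup}\label{setup}

Throughout, the rows $\ba_1^\top, \dots, \ba_m^\top$ of $\bA \in \R^{m \times n}$ are independent, mean-zero, isotropic, and \textit{sub-gaussian with parameter} $K$. That is, for each $i$ and each $\bv \in \Sph^{n-1}$,
\begin{equation}\label{model}
\E \langle \ba_i, \bv\rangle = 0, \qquad \E \langle \ba_i, \bv\rangle^2 = 1, \qquad \E \exp\big(\langle \ba_i, \bv\rangle^2/K^2\big) \le 2 .
\end{equation}
Jensen's inequality forces $K^2 \ge 1/\log 2 > 1$. Hence, with $\lesssim$ denoting inequality up to an absolute constant,
\begin{equation}\label{Lambda}
2K^2 \le \Lambda \lesssim K^2 \log K, \qquad \text{where } \Lambda \coloneqq 2K^2 \log_2(2K^2).
\end{equation}
The \textit{stable rank} of a nonzero matrix $\bB$ and the \textit{Gaussian mean width} of a set $S \subset \R^n$ are
\[
\sr(\bB) \coloneqq \frac{\|\bB\|_F^2}{\|\bB\|^2}, \qquad w(S) \coloneqq \E \sup_{\bv \in S} \langle \bg, \bv \rangle, \quad \bg \sim \mathcal{N}(\mathbf{0}, \mathbf{I}_n).
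\]
The structure set $T \subset \R^n$ is a closed cone, not necessarily convex, and $T' \coloneqq (T-T) \cap \Sph^{n-1}$. We set aside the trivial case $T = \{\mathbf{0}\}$, where the estimation error equals $\mathrm{dist}(\bx,T)$. Then $T'$ contains two antipodal points, so $w(T') \ge \sqrt{2/\pi}$.

\subsection{Main Theorem}

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Take $\bA$ and $T$ as in Section \ref{setup}. Fix a nonzero $\bB \in \R^{l \times m}$, vectors $\bx \in \R^n$ and $\bw \in \R^l$, and numbers $\epsilon \ge 0$ and $u \ge w(T')$. Put $\bM = \bB\bA$ and $\by = \bM\bx + \bw$, and assume that
\[
\sr(\bB) \ge C K^2 \log K \cdot u^2 .
\]
Then, with probability at least $1 - 3e^{-u^2}$, every $\xhat \in T$ whose objective value in \eqref{program} is within $\epsilon^2$ of the minimum satisfies
\begin{equation}\label{maineq}
\|\bx - \xhat\|_2 \lesssim \frac{K u}{\|\bB\|_F \sqrt{\sr(\bB)}} \|\bw\|_2 + \frac{\epsilon}{\|\bB\|_F} + \mathrm{dist}(\bx, T).
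\end{equation}
\end{theorem}

The choice $u = w(T')$ gives \cite[Theorem 2.1]{np}. That theorem is stated with failure probability $11e^{-w^2(T')}$, and with the factor $K\sqrt{l/\sr(\bB)} \ge 1$ in front of $\mathrm{dist}(\bx,T)$. The proof in \cite{np} already dispenses with this factor, so our contribution is the argument rather than the bound.

\subsection{Two Concentration Estimates}

The first estimate concerns one fixed direction. It is the only place where the distribution of $\bA$ enters.

\begin{lemma}\label{fixed}
Suppose that $\|\bB\| = 1$, and write $\mu = \|\bB\|_F^2$. For all $\bv \in \Sph^{n-1}$, $\bth \in \Sph^{l-1}$, and $0 < \lambda \le 1/(32\Lambda)$,
\begin{align}
\E \exp\big( \langle \bB\bA\bv, \bth\rangle^2/(8K^2) \big) &\le \sqrt{2}, \label{linear}\\
\E \exp\big( \lambda \, \big| \|\bB\bA\bv\|_2^2 - \mu \big| \big) &\le 2\exp(34 \Lambda \lambda^2 \mu). \label{quadratic}
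\end{align}
\end{lemma}

The second estimate makes such bounds uniform over a set. It holds for any random matrix, with no assumption of independence.

\begin{proposition}\label{uniform}
Let $S \subset \Sph^{n-1}$ be nonempty, and let $\rho \ge 0$ and $s > 0$ with $s \ge w(S)$. Let $\bN$ be a random matrix with $n$ columns such that
\begin{equation}\label{hyp}
\E \exp\big( (\|\bN\bv\|_2 - \rho)^2 \big) \le e^{s^2} \qquad \text{for every } \bv \in \Sph^{n-1}.
\end{equation}
Then, with probability at least $1 - e^{-s^2}$,
\begin{equation}\label{concl}
\sup_{\bv \in S} \big| \|\bN\bv\|_2 - \rho \big| \le 20 s + 5\rho \sqrt{w(S)/s}.
\end{equation}
\end{proposition}

When $w(S) \ll s \ll \rho$, the right side of \eqref{concl} is a small fraction of $\rho$, which gives a restricted isometry. When $\bN$ is a single row and $\rho = 0$, the proposition bounds the supremum of a linear form, which handles the noise.

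\section{Application on Generative Neural Networks}

The motivating example in \cite{np} is the range $T$ of a ReLU network $G: \R^k \to \R^n$ without biases, with layer widths $p_1, \dots, p_d \ge k$ of geometric mean $p'$. This set is a finite union of polyhedral cones, hence a closed cone. The proof of \cite[Proposition 3.2]{np} shows that $w^2(T') \lesssim kd\log(2ep'/k)$. We quote this bound only here. Taking $u^2$ to be a large multiple of $kd\log(2ep'/k)$ in Theorem \ref{main} recovers their guarantee for generative priors.

\begin{corollary}
Let $T = \mathrm{ran}(G)$. If $\sr(\bB)$ is at least a sufficiently large absolute multiple of $K^2\log K \cdot kd\log(2ep'/k)$, then \eqref{maineq} holds with $u = \sqrt{kd\log(2ep'/k)}$, except on an event of probability at most $3(2ep'/k)^{-kd}$.
\end{corollary}

\section{Summary}

The recovery theorem of Naderi and Plan, including its $K^2\log K$ dependence, follows from two elementary estimates: one for a fixed direction, and one that makes it uniform. The saving comes from asking only for constant distortion, which is all that recovery uses. We do not reprove the sharp deviation inequality of \cite{jlpy}, which is stronger when the distortion is small, and we have not optimized the constants.

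\begin{thebibliography}{99}

\bibitem{aav} A. R. Asadi, E. Abbe, and S. Verd\'u. Chaining mutual information and tightening generalization bounds. \textit{Advances in Neural Information Processing Systems}, 2018.

\bibitem{dv} M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. \textit{Comm. Pure Appl. Math.} 28 (1975), 1--47.

\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. In \textit{Geometric Aspects of Functional Analysis}, Springer, 1988, 84--106.

\bibitem{jlpy} H. Jeong, X. Li, Y. Plan, and \"O. Y{\i}lmaz. Sub-Gaussian matrices on sets: Optimal tail dependence and applications. arXiv:2001.10631, 2020.

\bibitem{kc} E. M. Khribch and B.-E. Ch\'erief-Abdellatif. Information, estimation and the sub-Gaussian comparison theorem. arXiv:2612.31552, 2026.

\bibitem{km} B. Klartag and S. Mendelson. Empirical processes and random projections. \textit{J. Funct. Anal.} 225 (2005), 229--245.

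\bibitem{kmr} F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. \textit{Comm. Pure Appl. Math.} 67 (2014), 1877--1904.

\bibitem{lmpv} C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \textit{Geometric Aspects of Functional Analysis}, Springer, 2017, 277--299.

\bibitem{liu} J. Liu. Simple and sharp generalization bounds via lifting. arXiv:2508.18682, 2025.

\bibitem{mpt} S. Mendelson, A. Pajor, and N. Tomczak-Jaegermann. Reconstruction and subgaussian operators in asymptotic geometric analysis. \textit{Geom. Funct. Anal.} 17 (2007), 1248--1282.

\bibitem{np} A. Naderi and Y. Plan. Beyond independent measurements: General compressed sensing with GNN application. arXiv preprint, November 2021.

\bibitem{pz} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.

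\bibitem{rv} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \textit{Electron. Commun. Probab.} 18 (2013), no. 82.

\bibitem{talagrand} M. Talagrand. Regularity of Gaussian processes. \textit{Acta Math.} 159 (1987), 99--149.

\bibitem{vershynin} R. Vershynin. \textit{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{zadik} I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.

\end{thebibliography}

\newpage
\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{main}]
Dividing $\bB$, $\by$, $\bw$, and $\epsilon$ by $\|\bB\|$, we may assume that $\|\bB\| = 1$, so that $\mu \coloneqq \|\bB\|_F^2 = \sr(\bB)$. Choose a point $\bx_0 \in T$ nearest to $\bx$. The vector $\br \coloneqq \bx - \bx_0$ is not random.

Set $s = 400u$, $\rho = 100s$, $\lambda = \rho^2/\mu$, and $\bN = \sqrt{\lambda}\,\bM$. If $C$ is large enough, then \eqref{Lambda} gives $\Lambda\lambda \le 10^{-6}$. Since $(a-b)^2 \le |a^2 - b^2|$ for $a,b \ge 0$, inequality \eqref{quadratic} shows that for each unit vector $\bv$,
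\[
\E \exp\big( (\|\bN\bv\|_2 - \rho)^2 \big) \le 2\exp(34\Lambda\lambda\rho^2) \le 2e^{s^2/2} \le e^{s^2}.
\]
We apply Proposition \ref{uniform} to $S = T'$ and, if $\br \ne \mathbf{0}$, to $S = \{\br/\|\br\|_2\}$. In both cases the right side of \eqref{concl} is at most $\rho/5 + \rho/4 < \rho/2$. As $T - T$ is a cone, we get with probability at least $1 - 2e^{-u^2}$ that
\begin{equation}\label{rip}
\|\bM\bh\|_2 \ge \tfrac12 \sqrt{\mu}\, \|\bh\|_2 \quad \text{for all } \bh \in T - T, \qquad \|\bM\br\|_2 \le \tfrac32 \sqrt{\mu}\, \|\br\|_2 .
\end{equation}

If $\bw \neq \mathbf{0}$, we apply the proposition once more, to the row $\bN = \bw^\top\bM/(\sqrt{8}K\|\bw\|_2)$ with $S = T'$, $\rho = 0$, and $s = u$. Its hypothesis follows from \eqref{linear}, because $\sqrt{2} \le e^{2/\pi} \le e^{u^2}$. Thus, with probability at least $1 - e^{-u^2}$,
\begin{equation}\label{noise}
|\langle \bM\bh, \bw\rangle| \le 60 K u \|\bw\|_2 \|\bh\|_2 \quad \text{for all } \bh \in T-T .
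\end{equation}

Assume that \eqref{rip} and \eqref{noise} hold, and take $\bh = \xhat - \bx_0$. Comparing the objective values of $\xhat$ and $\bx_0$ gives $\|\bM\br + \bw - \bM\bh\|_2^2 \le \|\bM\br + \bw\|_2^2 + \epsilon^2$. Therefore
\[
\|\bM\bh\|_2^2 \le 2\langle \bM\bh, \bw\rangle + 2\langle \bM\bh, \bM\br\rangle + \epsilon^2
\le \|\bM\bh\|_2 \Big( \frac{240Ku\|\bw\|_2}{\sqrt{\mu}} + 3\sqrt{\mu}\,\|\br\|_2 \Big) + \epsilon^2 .
\]
For nonnegative numbers, $a^2 \le ab + \epsilon^2$ implies $a \le b + \epsilon$. Using \eqref{rip} again, we conclude that
\[
\|\bx - \xhat\|_2 \le \frac{2\|\bM\bh\|_2}{\sqrt{\mu}} + \|\br\|_2 \le \frac{480Ku}{\mu}\|\bw\|_2 + \frac{2\epsilon}{\sqrt{\mu}} + 7\|\br\|_2 ,
\]
which is \eqref{maineq}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{fixed}]
The vector $\bX = \bA\bv$ has independent coordinates $X_i = \langle \ba_i, \bv\rangle$, which obey \eqref{model}.

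\smallskip
\textit{Linear forms.} We start with the textbook bound $\E e^{tX_i/K} \le e^{t^2}$. For $|t| \le 1$, the inequality $e^a \le a + e^{a^2}$ and Jensen's inequality bound the left side by $2^{t^2}$. For $|t| > 1$, the inequality $ta \le t^2/4 + a^2$ bounds it by $2e^{t^2/4}$. By independence,
\begin{equation}\label{mgf}
\E e^{\langle \bX, \bz\rangle} \le e^{K^2\|\bz\|_2^2} \qquad \text{for all } \bz \in \R^m .
\end{equation}
Substitute $\bz = \gamma\bB^\top\bth/(2K)$ and average over an independent $\gamma \sim \mathcal{N}(0,1)$. The left side becomes that of \eqref{linear}, and the right side is at most $\E e^{\gamma^2/4} = \sqrt{2}$.

\smallskip
For \eqref{quadratic}, let $\bb_1, \dots, \bb_m$ be the columns of $\bB$, and put
\[
Q = \|\bB\bX\|_2^2, \qquad Q_0 = \sum_{i} \|\bb_i\|_2^2 X_i^2 .
\]

\textit{The diagonal part.} Since $a \le e^{a/2}$, we have $\E X_i^2 e^{X_i^2/(2K^2)} \le K^2\, \E e^{X_i^2/K^2} \le 2K^2$. Let $|t| \le 1/\Lambda$, so that $2K^2|t| \le 1$. Jensen's inequality for the probability measure $X_i^2\,d\mathbb{P}$ gives
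\[
\E X_i^2 e^{|t|X_i^2} \le (2K^2)^{2K^2|t|} = 2^{\Lambda|t|} \le 1 + \Lambda|t| .
\]
Comparing power series shows that $e^a \le 1 + a + \frac12|a|(e^{|a|} - 1)$. Hence $\E e^{tX_i^2} \le 1 + t + \Lambda t^2/2 \le e^{t + \Lambda t^2/2}$. The weights $\|\bb_i\|_2^2$ are at most $1$ and sum to $\mu$, so
\begin{equation}\label{diag}
\E e^{t(Q_0 - \mu)} \le e^{\Lambda t^2\mu/2} \qquad \text{for } |t| \le 1/\Lambda .
\end{equation}

\textit{The off-diagonal part.} Let $I$ be a uniformly random subset of $\{1, \dots, m\}$, independent of $\bX$, and let $\bX_I$ be $\bX$ with the coordinates outside $I$ set to zero. An ordered pair $i \ne j$ lies in $I \times I^c$ with probability $1/4$, so $Q - Q_0 = 4\,\E_I \langle \bB\bX_I, \bB\bX_{I^c}\rangle$. For every real $t$,
\begin{equation}\label{off}
\E e^{t(Q - Q_0)} \le \E e^{4t\langle \bX_I, \bB^\top\bB\bX_{I^c}\rangle} \le \E e^{16K^2t^2\|\bB\bX_{I^c}\|_2^2} \le \E e^{16K^2t^2Q} .
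\end{equation}
The first step is Jensen's inequality. The second is \eqref{mgf}, conditionally on $I$ and $\bX_{I^c}$, together with $\|\bB\| = 1$. The third is Jensen's inequality again, since $\bB\bX_{I^c} = \E[\bB\bX \mid I, \bX_{I^c}]$.

\smallskip
\textit{Self-bounding.} Let $H$ be the larger of the two numbers $\E e^{\pm\lambda(Q - \mu)}$. Then $H \ge 1$ because $\E Q = \mu$, and $H < \infty$ because $0 \le Q \le \|\bX\|_2^2$ and $\lambda \le 1/K^2$. Write $Q - \mu = (Q_0 - \mu) + (Q - Q_0)$, apply Cauchy--Schwarz, and use \eqref{diag} and \eqref{off} with $t = \pm2\lambda$. As $64K^2 \le 32\Lambda$, we get
\[
H^2 \le e^{2\Lambda\lambda^2\mu}\, \E e^{32\Lambda\lambda^2Q}
= e^{34\Lambda\lambda^2\mu}\, \E \Big[ \big(e^{\lambda(Q-\mu)}\big)^{32\Lambda\lambda} \Big]
\le e^{34\Lambda\lambda^2\mu} H ,
\]
where the last step uses $32\Lambda\lambda \le 1$, Jensen's inequality, and $H \ge 1$. Thus $H \le e^{34\Lambda\lambda^2\mu}$. The left side of \eqref{quadratic} is at most $2H$.
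\end{proof}

\begin{proof}[Proof of Proposition \ref{uniform}]
We may assume that $S$ is finite. The general case follows by letting finite subsets, whose widths are at most $w(S)$, increase to a dense subset of $S$. Write $D(\bv) = \big|\|\bN\bv\|_2 - \rho\big|$, and let $\bh$ be the random point of $S$ that maximizes $D$. All ties are broken by a fixed ordering of $S$.

Suppose that \eqref{concl} fails with probability greater than $e^{-s^2}$, and let $\E_*$ denote expectation conditional on its failure. We will bound $\E_* D(\bh)$ by the right side of \eqref{concl}, which is a contradiction.

Let $\bg_0, \bg_1, \dots$ be standard Gaussian vectors in $\R^n$, independent of each other and of $\bN$. This remains true after the conditioning, which involves only $\bN$. For $j \ge 0$, define a noisy observation of $\bh$, an estimate, and its error:
\[
s_j = 2^j s, \qquad \bz_j = s_j\bh + \bg_j, \qquad \bh_j = \operatorname*{argmax}_{\bv \in S}\, \langle \bz_j, \bv\rangle, \qquad \delta_j = \big(\E_*\|\bh - \bh_j\|_2^2\big)^{1/2} .
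\]
Set also $\bh_{-1} = \mathbf{0}$ and, accordingly, $\delta_{-1} = 1$.

\smallskip
\textit{The width bounds the errors.} For $\sigma > 0$, let
\[
F(\sigma) = \E_* \max_{\bv \in S} \Big( \langle \bg_j, \bv\rangle - \frac{\sigma}{2}\|\bv - \bh\|_2^2 \Big),
\]
which does not depend on $j$. Clearly $F(\sigma) \le w(S)$, and the choice $\bv = \bh$ gives $F(\sigma) \ge 0$. For $\sigma = s_j$, the expression in parentheses equals $\langle \bz_j, \bv\rangle - s_j$, so its maximum is attained at $\bh_j$. Using the same point for $\sigma = s_j/2$ gives $F(s_j/2) \ge F(s_j) + s_j\delta_j^2/4$. These inequalities telescope to
\begin{equation}\label{area}
\sum_{j \ge 0} s_j\delta_j^2 \le 4w(S).
\end{equation}

\textit{The errors bound the dependence on $\bN$.} We claim that every unit vector $\bv$ that is a measurable function of $\bz_0, \dots, \bz_j$ satisfies
\begin{equation}\label{info}
\E_* D(\bv)^2 \le \beta_j^2, \qquad \text{where } \beta_j \coloneqq \Big( 4s^2 + \frac12\sum_{i=1}^{j} s_i^2\delta_{i-1}^2 \Big)^{1/2}.
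\end{equation}
Let $\varphi$ be the standard Gaussian density on $\R^n$, and consider the following functions of $(\bz_0, \dots, \bz_j)$:
\[
p = \prod_{i=0}^{j} \varphi(\bz_i - s_i\bh), \qquad q = \prod_{i=0}^{j} \varphi(\bz_i - s_i\bh_{i-1}).
\]
The first is the conditional density of the observations given $\bN$. The second does not involve $\bN$, because $\bh_{i-1}$ is a fixed function of $\bz_{i-1}$. It is also a probability density, as one sees by integrating out $\bz_j, \bz_{j-1}, \dots, \bz_0$ in that order. By Tonelli's theorem and \eqref{hyp},
\[
\E \Big[ e^{D(\bv)^2}\, \frac{q}{p} \Big] = \int \Big( \E_{\bN}\, e^{D(\bv(\bz_0, \dots, \bz_j))^2} \Big)\, q \; d\bz_0 \cdots d\bz_j \le e^{s^2}.
\]
The conditioning event has probability greater than $e^{-s^2}$, so $\E_*[e^{D(\bv)^2} q/p] \le e^{2s^2}$. Jensen's inequality now gives $\E_* D(\bv)^2 \le 2s^2 + \E_*\log(p/q)$. Since $\bg_i$ has mean zero and is independent of $(\bh, \bh_{i-1})$,
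\[
\E_*\log\frac{p}{q} = \frac12\sum_{i=0}^{j} \E_*\Big( \|\bg_i + s_i(\bh - \bh_{i-1})\|_2^2 - \|\bg_i\|_2^2 \Big) = \frac12\sum_{i=0}^{j} s_i^2\delta_{i-1}^2 .
\]
The term $i = 0$ contributes $s^2/2$, and \eqref{info} follows.

\smallskip
\textit{Summing over the levels.} For $j \ge 1$, write $\bh_j - \bh_{j-1} = \|\bh_j - \bh_{j-1}\|_2\, \bv_j$, where $\bv_j$ is a unit vector, chosen to be a fixed one if the difference vanishes. By \eqref{area}, $\sum_j \delta_j^2 < \infty$, so $\bh_j \to \bh$ almost surely under the conditional law. The triangle inequality then gives
\[
D(\bh) \le D(\bh_0) + \sum_{j \ge 1} \|\bh_j - \bh_{j-1}\|_2 \big( \rho + D(\bv_j) \big).
\]
We take expectations, using Cauchy--Schwarz in each term and \eqref{info} for $\bh_0$ and for each $\bv_j$. A second use of Cauchy--Schwarz, over $j$, yields
\[
\E_* D(\bh) \le 2s + \sum_{j \ge 1} (\delta_j + \delta_{j-1})(\rho + \beta_j)
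\le 2s + \Big( \sum_{j \ge 1} s_j(\delta_j + \delta_{j-1})^2 \Big)^{1/2} \Big( \sum_{j \ge 1} \frac{(\rho + \beta_j)^2}{s_j} \Big)^{1/2}.
\]
From \eqref{area}, $s_j = 2s_{j-1}$, $\sum_{j \ge i} 1/s_j = 2/s_i$, and $w(S) \le s$, we have
\[
\sum_{j \ge 1} s_j(\delta_j + \delta_{j-1})^2 \le 24w(S), \qquad
\sum_{j \ge 1} \frac{\rho^2}{s_j} = \frac{\rho^2}{s}, \qquad
\sum_{j \ge 1} \frac{\beta_j^2}{s_j} = 4s + \sum_{i \ge 1} s_i\delta_{i-1}^2 \le 12s .
\]
By the triangle inequality in $\ell_2$,
\[
\E_* D(\bh) \le 2s + \sqrt{24w(S)}\, \Big( \frac{\rho}{\sqrt{s}} + \sqrt{12s} \Big) \le 20s + 5\rho\sqrt{w(S)/s},
\]
which is the desired contradiction.
\end{proof}

\end{document}
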